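\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\kk}{\mathbf{k}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{When Does Effective Trade Take Place?\\ Existence Criteria for Transaction Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riane's effective trade model, sellers post their own prices and every transaction needs the consent of both parties. Autarky is always an equilibrium, and a cycle of gainful one-for-one swaps is known to be sufficient for a better one. Under the standing assumptions of the model with divisible goods, and on any network, we give a necessary and sufficient condition. An equilibrium Pareto dominates autarky if and only if some specialized one-for-one exchange does, and this can be certified by individual baskets that need not balance. The decision problem is NP-complete for piecewise linear concave utilities. For every fixed specialization, we also obtain an equilibrium that no group can improve by expanding trade. For the models with price conformity and with money (the latter with a constant price index), and for concave payoffs that are smooth near autarky, we give a first-order criterion. Its strict form yields trade at every positive intensity of conformity, and its weak form is necessary for equilibria with arbitrarily small trade. An example shows that strong conformity can eliminate all trade despite a gainful cycle.
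\end{abstract}

\noindent\textbf{Keywords}: Effective trade -- Autarky -- Generalized games -- Quantity rationing -- Networks -- Money.

\medskip
\noindent\textbf{JEL Classification}: C62 -- C72 -- D51 -- D85

\section{Introduction}

In the economy of Arrow and Debreu \cite{AD}, the existence of an equilibrium also settles whether trade takes place: competitive allocations are efficient, so an inefficient endowment cannot be left as it is. When each transaction requires the agreement of two named parties, the two questions separate. A consumer who receives no offer cannot trade, and autarky is an equilibrium whatever gains are forgone. An existence theorem is then informative only if it produces some other equilibrium.

The effective trade model of Riane \cite{Riane} is a general equilibrium model of this kind. Consumers choose their selling prices and their bilateral proposals, and the smaller of two proposals is executed. Riane proves that sellers specialize in one good \cite[Theorem 2.4]{Riane}. He also proves that an equilibrium with trade exists if there is a cycle of consumers, each of whom gains by swapping one good for the good of its predecessor, unit for unit \cite[Proposition 2.7]{Riane}. His conclusion lists as open the existence of equilibria with trade beyond such cycles, their existence in the augmented model (with preferences over partners and prices) and in the monetary model, and the selection among equilibria. To our knowledge, the cycle condition is the best existence result available for this model.

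Related questions have been studied in other settings. At rigid prices, exchange with quantity rationing goes back to B\'enassy \cite{Benassy} and Dr\`eze \cite{Dreze}. Maskin and Tirole \cite{MT} examine how voluntary trade relates to efficiency, and Herings and Dr\`eze \cite{HD} obtain a continuum of supply-constrained equilibria extending down to approximately no trade. For a strategic market game, Dickson and Hartley \cite{DH} give conditions under which autarky is, or is not, the only equilibrium. In market design, Yu and Zhang \cite{YZ} extend the top trading cycles procedure \cite{SS} by solving the balance equations of a closed Leontief model, with absorbing sets in place of cycles. In trading networks with indivisible contracts, Fleiner, Jank\'o, Schlotter and Teytelboym \cite{FJST} prove hardness results for stability against paths and cycles, and Finster, Goldberg, Lock and Tullii \cite{FGLT} relate the Nash equilibria of an offer game to competitive equilibria.

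These results do not answer the questions of \cite{Riane}. There, rationing is link by link, the good that a consumer sells is endogenous, and a deviation may change prices and quantities together. We do borrow one idea, that of balancing trades through a closed linear exchange system, which appears in \cite{YZ} and in the analysis of the planner's prices in \cite[Section 4]{Riane}. We need a nonlinear version, in which the composition of a consumer's purchases varies with their volume so that no part of them is worth cancelling.

Our main result, Theorem \ref{main}, replaces the cycle condition by a necessary and sufficient one, using only the standing assumptions of the model. Goods are divisible throughout, and production is not treated. The paper has three parts.
\begin{enumerate}
\item Sections \ref{model} and \ref{exist} characterize the economies that have an equilibrium Pareto dominating autarky, and determine the complexity of the criterion for piecewise linear concave utilities.
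\item Section \ref{select} constructs, for each fixed specialization, an equilibrium that leaves no improving expansion of trade unused.
\item Sections \ref{augm} and \ref{money} treat the augmented model and the monetary model with a constant price index, for concave payoffs that are smooth near autarky. They give sufficient conditions for trade at every positive intensity of conformity. Up to a borderline case, these conditions are necessary for equilibria with arbitrarily small trade.
\end{enumerate}

\section{The consumer problem on a network}\label{model}

We recall the model of \cite{Riane} in the notation of flows. There are $n\ge2$ consumers and $L\ge2$ goods. A network $\A$ is a set of arcs $a=(i,j,k)$ with $i\ne j$, along which $i$ may sell good $k$ to $j$. The basic model of \cite{Riane} corresponds to the complete network. Its version with capacities is obtained by keeping the arcs of positive capacity and including the capacities in the sets $\mathbb{X}^i$ below.

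Let $A^i_+$ and $A^i_-$ be the arcs on which $i$ sells and buys, and let $A^i$ be their union. A plan $z\in\R_+^{A^i}$ determines vectors of sales $S^i(z)\in\R^L_+$ and purchases $B^i(z)\in\R^L_+$, and the holding
\[
x^i(z)=w^i+B^i(z)-S^i(z).
\]
For $q\in\R_+^{\A}$, we write $q^i$ for its restriction to $A^i$, and $x^i(q)$, $S^i(q)$, $B^i(q)$ for the values at $q^i$. We denote by $|\cdot|$ the sum of the coordinates of a non-negative vector, by $\|\cdot\|$ the Euclidean norm, by $e_k$ the unit vectors of $\R^L$, and by $P$ the unit simplex. The standing assumptions \emph{a}--\emph{f} of \cite{Riane} are in force throughout:
\begin{enumerate}
\item[\emph{a--c}] The utility $u^i$ is continuous, strictly increasing and quasi-concave on a compact convex set $\mathscr{X}^i\subset\R^L_+$.
\item[\emph{d}] The set $\mathbb{X}^i$ of admissible plans is compact and convex, contains $[0,\bar\omega]^{A^i}$ for some $\bar\omega>0$, and contains $[0,z]$ whenever it contains $z$.
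\item[\emph{e}] If $z\in\mathbb{X}^i$, $x\in\mathscr{X}^i$ and $x\le y\le w^i+B^i(z)$, then $y\in\mathscr{X}^i$.
\item[\emph{f}] $w^i\gg0$ and $[0,w^i]\subseteq\mathscr{X}^i$.
\end{enumerate}
By \emph{e} and \emph{f}, $\mathscr{X}^i$ contains $[0,w^i+B^i(z)]$ for every $z\in\mathbb{X}^i$. The constraint $x^i(z)\in\mathscr{X}^i$ therefore reduces to $x^i(z)\ge0$. We call $q$ \textbf{feasible} if $q^i\in\mathbb{X}^i$ and $x^i(q)\ge0$ for all $i$.

Each consumer posts a price vector $p^i\in P$, and the price on the arc $a=(i,j,k)$ is $p_a=p^i_k$. If $i$ posts $r$ and carries out $z$, its net receipts are
\[
R^i(r,z)=r\cdot S^i(z)-\sum_{a\in A^i_-}p_az_a.
\]
At an equilibrium the two proposals on each arc coincide \cite[Remark 2.1]{Riane}, so the definition takes the following form.

\begin{definition}[\textbf{Transaction equilibrium}]\label{eq}
A pair $(p,q)$, with $p\in P^n$ and $q$ feasible, is a \textbf{transaction equilibrium} if, for every $i$, the pair $(p^i,q^i)$ maximizes $u^i(x^i(z))$ over the pairs $(r,z)$ such that
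\[
r\in P,\qquad 0\le z\le q^i,\qquad x^i(z)\ge0,\qquad R^i(r,z)\ge0.
\]
It is an equilibrium \textbf{with trade} if $q\ne0$. It is \textbf{gainful} if its allocation Pareto dominates autarky.
\end{definition}

Two consumers who send each other equal small amounts of the same good, at price one, form an equilibrium with trade in which nothing changes. In the basic model, the relevant question is thus the existence of a gainful equilibrium.

For a specialization profile $\kk=(k_1,\dots,k_n)$, let $\A_\kk$ be the set of arcs of the form $(i,j,k_i)$. A \textbf{$\kk$-circulation} is a vector $q\ge0$ supported on $\A_\kk$ with $|S^i(q)|=|B^i(q)|$ for all $i$. A feasible $\kk$-circulation is called a \textbf{$\kk$-exchange}. Every $\kk$-circulation satisfies
\begin{equation}\label{net}
x^i(q)-w^i=\sum_{a=(j,i,k_j)\in\A_\kk}q_a\,(e_{k_j}-e_{k_i}).
\end{equation}
By \eqref{net} and \emph{d}, a $\kk$-circulation lying below a $\kk$-exchange is itself a $\kk$-exchange. Since a circulation is a sum of flows along cycles, each connected component of its support is strongly connected.

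A \textbf{basket} of consumer $i$ is a vector $b\in\R_+^{A^i_-}$. Given $k_i$, we put
\[
g^i(b)=u^i\big(w^i+B^i(b)-|b|\,e_{k_i}\big)
\]
whenever the argument lies in $\mathscr{X}^i$. The next proposition turns the specialization theorem of \cite{Riane} into an equivalence. The deviation used in its first step comes from that paper.

\begin{proposition}[\textbf{Structure of equilibria}]\label{struct}
A vector $q$ is the trade of a transaction equilibrium if and only if it is a $\kk$-exchange for some $\kk$ and the baskets $b^i=q|_{A^i_-}$ satisfy
\begin{equation}\label{vol}
g^i(b)\le g^i(b^i)\qquad\text{for all $i$ and all } 0\le b\le b^i.
\end{equation}
\end{proposition}

\begin{proof}
Let $(p,q)$ be an equilibrium and let $i$ have sales $S=S^i(q)\ne0$. Choose $k$ with $S_k$ maximal, and let $E$ be the expenditure of $i$, so that $E\le p^i\cdot S\le S_k$. Consumer $i$ may post $e_k$, keep its purchases, cancel its sales of the other goods, and multiply its sales of $k$ by $E/S_k$. By strict monotonicity, this is profitable unless $S=S_ke_k$ and $E=S_k$. These equalities force $p^i=e_k$. Thus every traded unit costs one, and every seller buys as many units as it sells. A consumer who sells nothing can buy nothing. Hence $q$ is a $\kk$-exchange for some $\kk$. For $b\le b^i$, consumer $i$ can buy $b$ and scale its sales down to $|b|$ units, which gives \eqref{vol}.

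Conversely, put $p^i=e_{k_i}$. All budgets are then balanced. A deviation of $i$ with basket $b\le b^i$ costs $|b|$, so it requires the sale of at least $|b|$ units of $k_i$. Its utility is at most $g^i(b)\le g^i(b^i)$.
\end{proof}

Taking $b=0$ in \eqref{vol} shows that nobody is worse off at an equilibrium than in autarky.

\section{Existence of gainful equilibria}\label{exist}

\subsection{Trading communities}

\begin{definition}[\textbf{Trading community}]
A \textbf{trading community} consists of a non-empty set $C$ of consumers and, for each $i\in C$, a good $k_i$ and a basket $\bar b^i\ne0$ supported on arcs $(j,i,k_j)$ with $j\in C$. The sellers appearing in $\bar b^i$ are the \emph{suppliers} of $i$. We require:
\begin{enumerate}
\item[(T1)] $g^i(\bar b^i)$ is defined and $g^i(\bar b^i)\ge g^i(0)$, for every $i\in C$.
\item[(T2)] From every member, a chain of suppliers, possibly of length zero, leads to a member for which this inequality is strict.
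\end{enumerate}
\end{definition}

No balance is required between the baskets: the amount that the others ask of a member is unrelated to the amount that it offers. A trade cycle with gains from trade, in the sense of \cite{Riane}, is a community whose supplier relation is a single cycle and whose inequalities are all strict.

\begin{theorem}[\textbf{Exact existence criterion}]\label{main}
Under assumptions a--f, on any network, the following are equivalent:
\begin{enumerate}
\item There is a gainful transaction equilibrium.
\item For some $\kk$, there is a $\kk$-exchange that Pareto dominates autarky.
\item There is a trading community.
\end{enumerate}
When they hold, there is a gainful equilibrium of volume $|q|=\tau$ for every sufficiently small $\tau>0$.
\end{theorem}

\begin{proof}
Proposition \ref{struct} gives $1\Rightarrow2$. For $2\Rightarrow3$, let $C$ be a connected component of the support of the exchange that contains a consumer who strictly gains, and give each member its actual basket. Condition (T1) is clear, and (T2) follows from strong connectivity. It remains to prove $3\Rightarrow1$, with the prescribed volume.

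\emph{Step 1: strict gains survive scaling.} For $y\in\mathscr{X}^i$ and $0<s\le1$, we have
\begin{equation}\label{ray}
u^i(y)>u^i(w^i)\quad\Longrightarrow\quad u^i\big((1-s)w^i+sy\big)>u^i(w^i).
\end{equation}
Indeed, $y\neq0$ by monotonicity, and $u^i(\theta y)>u^i(w^i)$ for some $\theta\in(0,1)$ by continuity. Quasi-concavity gives $u^i((1-s)w^i+s\theta y)\ge u^i(w^i)$, and strict monotonicity then gives \eqref{ray}.

\emph{Step 2: a basket for each volume.} For $i\in C$, let $T_i=\min(\bar\omega,w^i_{k_i},|\bar b^i|)>0$. For $t\in[0,T_i]$, define
\[
F_i(t)=\{b\ge0\mid \operatorname{supp}b\subseteq\operatorname{supp}\bar b^i,\ |b|=t\},\qquad h_i(t)=\max_{b\in F_i(t)}g^i(b).
\]
The function $h_i$ is continuous by Berge's theorem. It is quasi-concave, because $g^i$ is quasi-concave and $F_i$ has a convex graph. Let $M$ be the set of members with $\max h_i>h_i(0)$. By \eqref{ray}, $M$ contains every member for which (T1) is strict.

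For $i\in M$, let $\tau_i>0$ maximize $h_i$, and let $D_i(t)$ be the set of maximizers of $g^i$ on $F_i(t)$. If $t'\le t\le\tau_i$, then $h_i(t)\ge\min(h_i(t'),h_i(\tau_i))=h_i(t')$, so $h_i$ is non-decreasing on $[0,\tau_i]$. Moreover, $h_i(t)>h_i(0)$ for $t\in(0,\tau_i]$, by \eqref{ray}.

For $i\in C\setminus M$, let $\tau_i=T_i$ and $D_i(t)=\{t\,\bar b^i/|\bar b^i|\}$. This basket has utility at least $g^i(0)$, by (T1) and quasi-concavity. No basket below it has utility above $g^i(0)$, since $i\notin M$.

In both cases, $D_i$ is upper semicontinuous on $[0,\tau_i]$, has non-empty compact convex values, and satisfies
\begin{equation}\label{down}
b\in D_i(t),\quad 0\le b'\le b\quad\Longrightarrow\quad g^i(b')\le g^i(b).
\end{equation}

\emph{Step 3: balancing the volumes.} Fix $0<\tau\le\min_{i\in C}\tau_i$, and let $\Delta=\{t\in\R^C_+\mid |t|=\tau\}$. For a family of baskets $b=(b^i)_{i\in C}$, let $\sigma_j(b)$ be the total quantity that they request from $j$. Put
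\[
\Psi(t)=\big\{(\sigma_j(b))_{j\in C}\ \big|\ b^i\in D_i(t_i)\text{ for all }i\in C\big\}.
\]
All suppliers belong to $C$, so $\sum_j\sigma_j(b)=\sum_i|b^i|=\tau$ and $\Psi(t)\subseteq\Delta$. Since $\sigma$ is linear, $\Psi$ is upper semicontinuous with non-empty compact convex values. Kakutani's theorem gives $t\in\Delta$ and baskets $b^i\in D_i(t_i)$ with $\sigma_i(b)=t_i=|b^i|$ for all $i\in C$.

Extend $\kk$ arbitrarily outside $C$. The baskets define a $\kk$-circulation $q$ of volume $\tau$. It is feasible, since $\tau\le\bar\omega$ and $\tau\le w^i_{k_i}$ for $i\in C$. By \eqref{down} and Proposition \ref{struct}, it is the trade of an equilibrium.

\emph{Step 4: somebody gains.} The set $I=\{i\in C\mid t_i>0\}$ is non-empty. Suppose that it does not meet $M$. Each $i\in I$ then buys a positive multiple of $\bar b^i$, so all its suppliers belong to $I$. No chain of suppliers starting in $I$ reaches $M$, contrary to (T2). Hence some $i\in M$ has $t_i>0$, and its utility is $h_i(t_i)>u^i(w^i)$.
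\end{proof}

The exchange in statement 2 may be far from an equilibrium, since its participants may wish to cancel part of their purchases. The theorem shows that these incentives never destroy all the gains. It does not assert that the given exchange can itself be sustained.

\begin{remark}[\textbf{Trade without a gainful cycle}]
Take three consumers and three goods on the complete network, with $w^i=(1,1,1)$, $\mathbb{X}^i=[0,1]^{A^i}$, $\mathscr{X}^i=[0,3]^3$ and
\[
u^i(w^i+y)=y_i+\sum_{k\ne i}\min(y_k/2,\,3y_k)+2\min_{k\ne i}y_k.
\]
Every one-for-one swap of one good against another lowers $u^i$, so the condition of \cite{Riane} fails. However, $i$ gains $1/2$ by giving one unit of good $i$ for half a unit of each other good. The three consumers form a community, and a gainful equilibrium exists.
\end{remark}

\subsection{Smooth preferences}

Given $\kk$, let $\mathcal{Z}$ be the set of simple directed cycles of $\A_\kk$ that carry at least two different goods. For $Z\in\mathcal{Z}$ and $\xi=(\xi^1,\dots,\xi^n)\in(\R^L)^n$, put
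\[
\gamma_Z(\xi)=\min\big\{\xi^i_{k_j}-\xi^i_{k_i}\ \big|\ (j,i,k_j)\in Z,\ k_j\ne k_i\big\}.
\]
We call $i$ a \textbf{mover} of a $\kk$-circulation $q$ if $B^i(q)\ne S^i(q)$.

\begin{lemma}[\textbf{Extraction of a cycle}]\label{cycle}
Let $q$ be a $\kk$-circulation with at least one mover, and suppose that $\xi^i\cdot(B^i(q)-S^i(q))>0$ for every mover $i$. Then the support of $q$ contains a cycle $Z\in\mathcal{Z}$ with $\gamma_Z(\xi)>0$.
\end{lemma}

\begin{proof}
Consider a component of the support that contains a mover. By \eqref{net}, each mover $i$ has an incoming arc with $\xi^i_{k_j}>\xi^i_{k_i}$; select one. Every other vertex $i$ buys only the good $k_i$; select for it the last arc of a shortest path from the set of movers to $i$. Each vertex has one selected incoming arc, so the selected arcs contain a simple cycle $Z$. Going backward from a non-mover decreases the distance from the movers, so $Z$ passes through a mover. Hence $Z\in\mathcal{Z}$ and $\gamma_Z(\xi)>0$.
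\end{proof}

\begin{corollary}[\textbf{Double coincidence of wants}]\label{smooth}
Suppose that the network is complete and that each $u^i$ is strictly quasi-concave and differentiable at $w^i$, with gradient $\xi^i\ne0$. A gainful equilibrium exists if and only if there are consumers $i,j$ and goods $k,\ell$ with $\xi^i_\ell>\xi^i_k$ and $\xi^j_k>\xi^j_\ell$.
\end{corollary}

\begin{proof}
Two such consumers form a community with small baskets. Conversely, let $q$ be the trade of a gainful equilibrium, and let $i$ be a mover. The midpoint $y$ of $w^i$ and $x^i(q)$ is strictly preferred to $w^i$, and so is $\theta y$ for some $\theta\in(0,1)$. Quasi-concavity gives $\theta\,\xi^i\cdot y\ge\xi^i\cdot w^i>0$. Hence $\xi^i\cdot(x^i(q)-w^i)>0$, and Lemma \ref{cycle} provides a cycle.

At each change of good along this cycle, some consumer $i$ receives a good $\ell$ and sells a good $k$ with $\xi^i_\ell>\xi^i_k$. If no two consumers ranked two goods in strictly opposite ways, the vector $\Xi=\sum_j\xi^j$ would satisfy $\Xi_\ell>\Xi_k$ at each change. This is impossible around a cycle.
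\end{proof}

\subsection{Complexity}

Without smoothness, the choice of the specialization is a real obstacle.

\begin{proposition}[\textbf{Complexity of the criterion}]\label{np}
Consider economies with rational data on the complete network, in which the sets $\mathbb{X}^i$ and $\mathscr{X}^i$ are boxes and each $u^i$ is a sum of minima of affine functions. Deciding whether a gainful equilibrium exists is NP-complete.
\end{proposition}

\begin{proof}
For a given $\kk$, statement 2 of Theorem \ref{main} is decided by a linear program: maximize $\sum_iu^i$ over the $\kk$-exchanges that leave nobody worse off. The problem is therefore in NP.

We reduce from satisfiability \cite{GJ}. Take a formula in conjunctive normal form with $m\ge2$ clauses. There is one good for each literal, one for each clause, and a good $0$. Each consumer $i$ has a set $O^i$ of offered goods and a set $W^i$ of wanted goods:
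\begin{itemize}
\item for each variable, one consumer offers its two literals and wants good $0$;
\item for each clause, one consumer offers the good of the clause and wants its literals;
\item one more consumer, the assembler, offers good $0$ and has $W^i=\emptyset$.
\end{itemize}
Let $w^i=(1,\dots,1)$, $\mathbb{X}^i=[0,1]^{A^i}$, $\mathscr{X}^i=[0,n]^L$ and
\[
u^i(w^i+y)=\sum_{k\in O^i}y_k+\sum_{k\in W^i}\min(2y_k,3y_k)+\sum_{k\notin O^i\cup W^i}\min(y_k/2,3y_k).
\]
The assembler has the additional term $m\min_ky_k$, the minimum being over the clause goods.

Suppose that the formula is satisfiable. Let each variable consumer sell its true literal, and each other consumer its only offered good. Each variable consumer asks for one unit of good $0$, each clause consumer for one unit of one of its true literals, and the assembler for $1/m$ units of every clause good. Everybody gains strictly, so this is a community.

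Conversely, consider a gainful equilibrium. A mover $i$ gives up a net quantity $t>0$ of $k_i$ and receives $t$ units of other goods, which add at most $2t$ to its utility. Since it is not worse off, $k_i\in O^i$. To cover the loss $t$, it must be a net buyer of a wanted good or, if it is the assembler, of every clause good. A good with a net buyer has a net seller, which is a mover and therefore offers that good.

Consequently, if a clause consumer moves, so does a variable consumer, and if a variable consumer moves, so does the assembler. The assembler therefore moves, and then every clause consumer moves. Each clause thus contains a literal sold by the consumer of its variable. As a consumer sells only one good, these literals are consistent, and the formula is satisfiable.
\end{proof}

\section{Selection among equilibria}\label{select}

The equilibria of Theorem \ref{main} may have a small volume, and so retain much of the coordination failure present in autarky. For a fixed specialization, one can always find an equilibrium at which simply trading more is no longer attractive.

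\begin{definition}[\textbf{Saturation}]
An \textbf{improving expansion} of a $\kk$-exchange $q$ is a $\kk$-exchange $q'\ge q$ such that some holding changes, and every consumer whose holding changes is strictly better off. We call $q$ \textbf{$\kk$-saturated} if it has no improving expansion.
\end{definition}

\begin{theorem}[\textbf{Saturated equilibria}]\label{sat}
Under assumptions a--f, for every network and every $\kk$, there is a transaction equilibrium whose trade is a $\kk$-saturated $\kk$-exchange. If autarky is not $\kk$-saturated, this equilibrium can be chosen gainful.
\end{theorem}

\begin{proof}
For $x\in\mathscr{X}^i$, define
\[
N^i(x)=\{\xi\in P\mid \xi\cdot x'\ge\xi\cdot x\ \text{ whenever } u^i(x')>u^i(x)\}.
\]
This set is non-empty. If no bundle is strictly preferred to $x$, it equals $P$. Otherwise, separate $x$ from the convex set $\{x'\mid u^i(x')>u^i(x)\}+\R^L_+$, which does not contain it. The correspondence $N^i$ has convex values and, by continuity of $u^i$, a closed graph.

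For $y\in\R_+^{\mathcal{Z}}$, let $q(y)=\sum_Zy_Z\mathbf{1}_Z$, where $\mathbf{1}_Z$ is the unit flow along $Z$. Let $Y$ be the set of those $y$ for which $q(y)$ is feasible. It is compact and convex, contains $0$, and contains $[0,y]$ whenever it contains $y$. Apply Kakutani's theorem on $Y\times P^n$ to
\[
(y,\xi)\longmapsto\Big(\arg\max_{y'\in Y}\sum_Z\gamma_Z(\xi)\,y'_Z\Big)\times\prod_iN^i\big(x^i(q(y))\big).
\]
Let $(y,\xi)$ be a fixed point, and put $q=q(y)$ and $x^i=x^i(q)$.

\emph{Equilibrium.} A coordinate of $y$ can always be lowered, so $y_Z>0$ implies $\gamma_Z(\xi)\ge0$. Thus $\xi^i_{k_j}\ge\xi^i_{k_i}$ on every arc $(j,i,k_j)$ used by $q$. By \eqref{net}, $\xi^i\cdot x^i\ge\xi^i\cdot w^i>0$. If $u^i(x')>u^i(x^i)$, the same inequality holds for $\theta x'$ with some $\theta\in(0,1)$. Therefore
\begin{equation}\label{strictsupp}
u^i(x')>u^i(x^i)\quad\Longrightarrow\quad\xi^i\cdot x'>\xi^i\cdot x^i.
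\end{equation}
By \eqref{net} again, reducing the basket of $i$, and its sales by the same amount, cannot increase the value of its holding at $\xi^i$. Hence \eqref{vol} holds, and $q$ is the trade of an equilibrium.

\emph{Saturation.} Let $q'$ be an improving expansion of $q$. By \eqref{strictsupp}, Lemma \ref{cycle} applies to $q'-q$, and gives a cycle $Z$ in its support with $\gamma_Z(\xi)>0$. For small $\varepsilon>0$, the circulation $q+\varepsilon\mathbf{1}_Z$ lies below $q'$, so it is feasible. This contradicts the optimality of $y$.

\emph{Gains.} Let $q'$ be an improving expansion of autarky, and suppose that $u^i(x^i)=u^i(w^i)$ for all $i$. By \eqref{strictsupp}, each mover of $q'$ satisfies $\xi^i\cdot x^i(q')>\xi^i\cdot x^i\ge\xi^i\cdot w^i$. Lemma \ref{cycle} then shows that the maximum over $Y$ is positive. Hence $y_Z\gamma_Z(\xi)>0$ for some $Z$, and some consumer $i$ has $\xi^i\cdot x^i>\xi^i\cdot w^i$. Let $\ell$ be a good that $i$ buys. For small $\varepsilon>0$, the bundle $w^i+\varepsilon e_\ell$ lies in $\mathscr{X}^i$, is strictly preferred to $x^i$, and has a lower value than $x^i$ at $\xi^i$. This contradicts \eqref{strictsupp}.
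\end{proof}

Saturation allows groups of any size to add trades. It does not allow them to cancel trades at the same time or to change the goods that they sell, and it is not a statement of Pareto optimality.

\section{Relational preferences and price conformity}\label{augm}

In the augmented model \cite[Section 6]{Riane}, prices lie in $P_\pi=\{r\in P\mid r_k\ge\pi\text{ for all }k\}$, where we take $0<\pi<1/L$. The objective in Definition \ref{eq} becomes
\[
U^i(z)-\frac\kappa2\sum_{j\ne i}\|r-p^j\|^2,\qquad U^i(z)=u^i(x^i(z))+\vartheta^i(z),
\]
where $\vartheta^i$ is the relational term and $\kappa>0$ is the intensity of conformity. We assume:
\begin{enumerate}
\item[(S)] Each $U^i$ is concave, and continuously differentiable on a neighborhood of $0$ in $\R_+^{A^i}$.
\end{enumerate}
We nowhere impose the hypothesis of \cite{Riane} that the indirect utility has a Lipschitz gradient. For the statements about trades of arbitrary size, we will also use:
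\begin{enumerate}
\item[(D)] For every $i$ and every $z\in\mathbb{X}^i$, we have $S^i(z)\le w^i$. Moreover, $U^i$ is continuously differentiable on $\mathbb{X}^i$, with $\nabla U^i(z)\le\nabla U^i(0)$.
\end{enumerate}
The gradient inequality holds, for example, when $u^i$ is linear and $\vartheta^i$ is a sum of smooth concave functions of single trades.

For an arc $a=(i,j,k)$, the seller's marginal cost and the buyer's marginal value at autarky are
\[
s_a=-\partial_aU^i(0),\qquad v_a=\partial_aU^j(0).
\]

\begin{definition}[\textbf{Consensus}]
A \textbf{consensus} is a triple $(p,\lambda,q)\in P_\pi\times\R^n_+\times\R^\A_+$, with $q\ne0$, such that:
\begin{enumerate}
\item[(C1)] $p\cdot S^i(q)=p\cdot B^i(q)$ for every $i$.
\item[(C2)] $s_a\le\lambda^ip_k$ and $\lambda^jp_k\le v_a$ for every $a=(i,j,k)$ with $q_a>0$.
\item[(C3)] $p$ maximizes $r\cdot V$ over $r\in P_\pi$, where $V=\sum_i\lambda^iS^i(q)$.
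\end{enumerate}
It is \textbf{strict} if the inequalities in (C2) are strict.
\end{definition}

Here $p$ is a single price vector, and $\lambda^i$ is the marginal utility of income of $i$. The definition involves only the network, $\pi$ and the numbers $s_a,v_a$. Conditions (C1) and (C2) describe a balanced and voluntary direction of trade. Condition (C3) is specific to price setting: each seller pushes up the prices of what it sells, and these pressures must offset one another.

\begin{theorem}[\textbf{Trade under price conformity}]\label{conf}
Assume (S).
\begin{enumerate}
\item If a strict consensus exists, then for every $\kappa>0$ there are equilibria with trade, of arbitrarily small volume, at which $U^i(q^i)>U^i(0)$ for every consumer who trades.
\item If no consensus exists, there is $\eta>0$ such that, for every $\kappa>0$, every equilibrium with trade satisfies $|q|\ge\eta\min(1,\kappa)$.
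\item If no consensus exists and (D) holds, there is no equilibrium with trade when $\kappa$ is large enough.
\end{enumerate}
\end{theorem}

The budget constraint is bilinear, so first-order conditions do not by themselves identify best responses. The first lemma shows that they do when trades are small and margins are strict. The second solves the first-order conditions for prices by means of a potential \cite{MS}, whose logarithmic part is modeled on the program of Eisenberg and Gale \cite{EG}. Both lemmas will also serve for money, and $Q$ denotes either $P_\pi$ or $P_c=cP$, with $c>0$.

\begin{lemma}[\textbf{Global optimality}]\label{verify}
Fix $p\in Q^n$, a feasible $q$ and a consumer $i$. Suppose that $\lambda\ge0$, $\mu>0$ and $\zeta\in\R^{A^i}$ satisfy:
\begin{enumerate}
\item[(i)] Each allowed deviation $(r,z)$ raises the payoff of $i$, price term excluded, by at most
\[
\zeta\cdot(z-q^i)+\lambda\big(R^i(r,z)-R^i(p^i,q^i)\big).
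\]
\item[(ii)] When $q_a>0$, we have $\zeta_a+\lambda p_a\ge\mu$ if $a\in A^i_+$, and $\zeta_a-\lambda p_a\ge\mu$ if $a\in A^i_-$.
\item[(iii)] $\big(\lambda S^i(q)-\kappa\sum_j(p^i-p^j)\big)\cdot(r-p^i)\le0$ for all $r\in Q$.
\item[(iv)] $2\lambda^2|q|\le\kappa(n-1)\mu$.
\end{enumerate}
Then $i$ has no profitable deviation.
\end{lemma}

\begin{proof}
Put $d=r-p^i$ and $\delta=q^i-z\ge0$. Then
\[
R^i(r,z)-R^i(p^i,q^i)=d\cdot S^i(q)-d\cdot S^i(\delta)-\sum_{a\in A^i_+}p_a\delta_a+\sum_{a\in A^i_-}p_a\delta_a.
\]
The price term changes by $-\kappa\sum_j(p^i-p^j)\cdot d-\frac{\kappa(n-1)}2\|d\|^2$. By (i)--(iii), the total gain is at most
\[
(\lambda\|d\|-\mu)\,|\delta|-\frac{\kappa(n-1)}2\|d\|^2.
\]
This is non-positive if $\lambda\|d\|\le\mu$. Otherwise, (iv) gives $\lambda|\delta|\le\kappa(n-1)\mu/(2\lambda)<\kappa(n-1)\|d\|/2$, and it is again non-positive.
\end{proof}

\begin{lemma}[\textbf{A potential for prices}]\label{pot}
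Let $\kappa>0$ and $W^1,\dots,W^n\in\R^L_+$, with $W=\sum_iW^i\ne0$. Terms with zero weight are read as zero below. The function $\varphi(r)=\sum_kW_k\log r_k$ has a unique maximizer $p$ on $Q$. There are profiles $p_\varepsilon\in Q^n$, for $\varepsilon>0$, such that $p^i_\varepsilon\to p$ as $\varepsilon\to0$, $p^i_{\varepsilon,k}>0$ whenever $W^i_k>0$, and
\begin{equation}\label{foc}
\sum_k\Big(\frac{\varepsilon W^i_k}{p^i_{\varepsilon,k}}-\kappa\sum_j(p^i_{\varepsilon,k}-p^j_{\varepsilon,k})\Big)(r_k-p^i_{\varepsilon,k})\le0\qquad\text{for all $i$ and all } r\in Q.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is upper semicontinuous and not identically $-\infty$, so it has a maximizer. At a maximizer, the coordinates of zero weight are at their lower bound, and $\varphi$ is strictly concave in the others. This gives uniqueness.

The function $\Lambda(r^1,\dots,r^n)=\sum_{i,k}W^i_k\log r^i_k$ is upper semicontinuous and bounded above on $Q^n$. Let $p_\varepsilon$ maximize
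\[
\varepsilon\Lambda(r^1,\dots,r^n)-\frac\kappa2\sum_{i<j}\|r^i-r^j\|^2.
\]
The maximum is at least the value $\varepsilon\varphi(p)$ taken at $(p,\dots,p)$. The coordinates of positive weight are therefore positive, and \eqref{foc} is the first-order condition in $r^i$. The same comparison gives $\Lambda(p_\varepsilon)\ge\varphi(p)$ and $\sum_{i<j}\|p^i_\varepsilon-p^j_\varepsilon\|^2=O(\varepsilon)$. Every limit point of $p_\varepsilon$ thus has the form $(r,\dots,r)$ with $\varphi(r)\ge\varphi(p)$, so that $r=p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conf}]
\emph{Part 1.} Let $(p,\lambda,q)$ be a strict consensus, and put $W^i_k=\lambda^ip_kS^i_k(q)$. If $V\ne0$, then $\nabla\varphi(p)=V$, so $p$ maximizes the concave function $\varphi$ by (C3). In this case, take $p_\varepsilon$ from Lemma \ref{pot}. If $V=0$, take $p^i_\varepsilon=p$, for which \eqref{foc} is trivial. Define
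\[
q_{\varepsilon,a}=\varepsilon\,q_a\,\frac{p_k}{p^i_{\varepsilon,k}},\qquad a=(i,j,k).
\]
For small $\varepsilon$, $q_\varepsilon$ is feasible. The payment on $a$ is $\varepsilon p_kq_a$, so all budgets are exactly balanced by (C1).

We apply Lemma \ref{verify} to $(p_\varepsilon,q_\varepsilon)$, with multiplier $\lambda^i$ and $\zeta=\nabla U^i(q^i_\varepsilon)$. Condition (i) follows from concavity, since net receipts are zero at the profile and non-negative at a deviation. Condition (ii) holds for small $\varepsilon$, with $\mu$ independent of $\varepsilon$, because (C2) is strict. Condition (iii) is \eqref{foc}, since $\lambda^iS^i_k(q_\varepsilon)=\varepsilon W^i_k/p^i_{\varepsilon,k}$. Condition (iv) holds for small $\varepsilon$. Hence $(p_\varepsilon,q_\varepsilon)$ is an equilibrium. Finally, concavity, (ii) and budget balance give
\[
U^i(q^i_\varepsilon)-U^i(0)\ge\zeta\cdot q^i_\varepsilon\ge\mu\,|q^i_\varepsilon|.
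\]

\emph{Parts 2 and 3.} If the conclusion fails, there are equilibria $(p_m,q_m)$ with trade, for intensities $\kappa_m$, such that $|q_m|/\kappa_m\to0$. In part 2 we also have $|q_m|\to0$. In part 3 we use the boundedness of the sets $\mathbb{X}^i$. We construct a consensus from such a sequence.

Fix a large $m$ and omit it from the notation. The constraint $x^i(z)\ge0$ holds for all $z\le q^i$, either because $q$ is small or by (D). Net receipts are non-negative and sum to zero, so they all vanish. Since prices are positive, a consumer who trades makes a purchase, and reducing this purchase increases $R^i$ at a positive rate. Proposition \ref{mult}, applied on $P_\pi\times[0,q^i]$, gives $\lambda^i\ge0$ such that, on the arcs with $q_a>0$,
\begin{equation}\label{margins}
\partial_aU^i(q^i)+\lambda^ip_a\ge0\quad(a\in A^i_+),\qquad \partial_aU^i(q^i)-\lambda^ip_a\ge0\quad(a\in A^i_-),
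\end{equation}
and such that condition (iii) of Lemma \ref{verify} holds with $\lambda=\lambda^i$. For a consumer who does not trade, (iii) holds with $\lambda^i=0$. Summing (iii) over $i$, with the same $r$, yields
\begin{equation}\label{sum}
\sum_i\lambda^iS^i(q)\cdot(r-p^i)+\kappa\sum_{i<j}\|p^i-p^j\|^2\le0\qquad\text{for all } r\in P_\pi.
\end{equation}

The second inequality in \eqref{margins}, together with $p_a\ge\pi$, bounds the multipliers uniformly in $m$. By \eqref{sum},
\[
\sum_{i<j}\|p^i_m-p^j_m\|^2=O(|q_m|/\kappa_m)\longrightarrow0.
\]
Along a subsequence, all the $p^i_m$ converge to one vector $\bar p$, while $\lambda_m\to\bar\lambda$ and $q_m/|q_m|\to\bar q\ne0$. Divide the budget equalities and \eqref{sum} by $|q_m|$, and drop the non-negative last term of \eqref{sum}. In the limit we obtain (C1) and (C3). Condition (C2) follows from \eqref{margins}, by continuity of the gradients at $0$ in part 2 and by (D) in part 3. Thus $(\bar p,\bar\lambda,\bar q)$ is a consensus, a contradiction.
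\end{proof}

\begin{remark}[\textbf{The borderline case}]
The theorem is silent when a consensus exists but none is strict. Adding $t|z|$ to every $\vartheta^i$ lowers each $s_a$ and raises each $v_a$ by $t$, so a consensus for one value of $t$ is strict for all larger values. In this family of economies, the borderline case occurs for at most one $t\in\R$.
\end{remark}

\begin{remark}[\textbf{Infinite marginal value of a relationship}]
The square-root relational term used in the numerical example of \cite{Riane} does not satisfy (S), but Lemma \ref{verify} handles it directly when goods are divisible. Its derivatives on the traded arcs tend to $+\infty$ as $|q|\to0$. If each $u^i$ is concave and continuously differentiable near $w^i$, the lemma applies with $\lambda=0$. Every sufficiently small trade that balances all budgets at a common price is then an equilibrium.
\end{remark}

\subsection{Trade cycles under conformity}

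Consider a cycle of distinct consumers $1,\dots,m$, indexed modulo $m$, in which $h$ sells good $k_h$ to $h+1$, the goods being distinct. Let $s_h$ be the marginal cost of $h$ on its outgoing arc, assumed positive, and let $v_h$ be its marginal value on its incoming arc. A small one-for-one swap benefits every member when $v_h>s_h$ for all $h$. Under conformity, a different inequality is the relevant one.

\begin{corollary}[\textbf{The geometric mean condition}]\label{geo}
Assume (S), and let $\pi$ be small enough, depending on $L$ and on the numbers $s_h,v_h$. If
\begin{equation}\label{gm}
v_h>\sqrt{s_h\,s_{h-1}}\qquad\text{for all } h,
\end{equation}
then an equilibrium with trade exists for every $\kappa>0$. Conversely, if the cycle supports a consensus, then \eqref{gm} holds with weak inequalities.
\end{corollary}

\begin{proof}
Give the price $\pi$ to the goods outside the cycle, and put $p_{k_h}=\rho\sqrt{s_h}$, where $\rho$ normalizes the sum to one. For small $\pi$, we have $p\in P_\pi$. Let $h$ sell $1/p_{k_h}$ units, and put $\lambda^h=\theta p_{k_h}$. Then (C1) holds. The vector $V$ equals $\theta$ on the goods of the cycle and $0$ elsewhere, which gives (C3). The strict form of (C2) reads $1<\theta\rho^2<v_h/\sqrt{s_hs_{h-1}}$ for all $h$, which can be arranged by \eqref{gm}. Part 1 of Theorem \ref{conf} applies.

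Conversely, in a consensus supported on the cycle, all payments equal some $f>0$, and $\lambda^h>0$ because $s_h>0$. Thus $V_{k_h}=\lambda^hf/p_{k_h}>0$, and (C3) puts all other prices at $\pi$. By (C2), $p_{k_{h-1}}/p_{k_h}\le v_h/s_h$ around the cycle, so the ratios of the traded prices are bounded independently of $\pi$. Their sum is at least $m/L$, so each exceeds $\pi$ when $\pi$ is small. Then (C3) forces the $V_{k_h}$ to be equal, that is, $\lambda^h=\theta p_{k_h}$ for some $\theta>0$. Now (C2) gives $s_h\le\theta p_{k_h}^2$ and $v_h\ge\theta p_{k_h}p_{k_{h-1}}\ge\sqrt{s_hs_{h-1}}$.
\end{proof}

Condition \eqref{gm} compares the marginal utilities of different consumers, which is possible because each is measured against the same price penalty. The following example shows the consequence.

\begin{proposition}[\textbf{A gainful cycle does not suffice}]\label{counter}
Let $n=L=2$ on the complete network, with $\pi<1/3$, $w^i=(1,1)$, $\mathbb{X}^i=[0,1]^4$, $\mathscr{X}^i=[0,2]^2$ and
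\[
u^1=x_1+2x_2,\qquad u^2=\nu\,(2x_1+x_2),\qquad \vartheta^i(z)=-\tfrac1{10}|z|-\|z\|^2.
\]
For $\nu=1$, an equilibrium with trade exists for every $\kappa>0$. For $\nu=9$, none exists when $\kappa$ is large. In both cases, a small one-for-one swap raises both $U^1$ and $U^2$.
\end{proposition}

\begin{proof}
Assumptions (S) and (D) hold. The last claim is immediate, with consumer 1 selling good 1 and consumer 2 selling good 2. For $\nu=1$, this swap is a strict consensus with $p=(1/2,1/2)$ and $\lambda^1=\lambda^2=3$.

Let $\nu=9$ and suppose that a consensus exists. Because of the term $-|z|/10$, (C2) prevents a consumer from buying and selling the same good. By (C1), each consumer therefore sells one good and buys the other. If consumer 1 sells good 2, then (C2) gives $p_2>p_1$ for consumer 1 and $p_1>p_2$ for consumer 2, which is impossible. Otherwise,
\[
\lambda^1p_1\ge1,\qquad\lambda^1p_2\le2,\qquad\lambda^2p_2\ge9,\qquad\lambda^2p_1\le18.
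\]
Both prices are then at least $1/3>\pi$. As in Corollary \ref{geo}, (C1) and (C3) give $\lambda^h=\theta p_h$, so that $2\ge\theta p_1p_2\ge\sqrt{1\cdot9}=3$. Hence there is no consensus, and part 3 of Theorem \ref{conf} applies.
\end{proof}

\section{Exchange with money}\label{money}

In the monetary model \cite[Section 9]{Riane}, prices lie in $P_c=cP$. Consumer $i$ starts with an amount of money $\underline m^i$ in the interior of an interval $\mathscr{M}^i$, and the budget constraint is replaced by $\underline m^i+R^i(r,z)\in\mathscr{M}^i$. The payoff is
\[
U^i\big(z,R^i(r,z)\big)-\frac\kappa2\sum_{j\ne i}\|r-p^j\|^2,\qquad U^i(z,R)=u^i\Big(x^i(z),\frac{\underline m^i+R}{\mathbb{P}}\Big)+\vartheta^i(z),
\]
where the factor $c^{-2}$ of \cite{Riane} has been absorbed into $\kappa$. We assume:
\begin{enumerate}
\item[(S$'$)] The price index $\mathbb{P}$ is constant. Each $U^i$ is concave, and continuously differentiable near $(0,0)$, with $\lambda^i_0=\partial_RU^i(0,0)>0$.
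\end{enumerate}
The index is constant, for instance, if it is the unweighted mean of the posted prices, which equals $c/L$. For trades of arbitrary size, we will use:
\begin{enumerate}
\item[(D$'$)] $U^i(z,R)=U^i(z,0)+\lambda^i_0R$, the functions $U^i(\cdot,0)$ satisfy (D), and the money constraint holds for all admissible plans and prices.
\end{enumerate}
On an arc $a=(i,j,k)$, the seller's ask and the buyer's bid at autarky are
\[
\alpha_a=-\partial_aU^i(0,0)/\lambda^i_0,\qquad\beta_a=\partial_aU^j(0,0)/\lambda^j_0.
\]

\begin{definition}[\textbf{Monetary consensus}]
A vector $p\in P_c$ is a \textbf{monetary consensus} if, for every $k$ with $p_k>0$, some arc $a$ carrying good $k$ satisfies $\alpha_a\le p_k\le\beta_a$. It is \textbf{strict} if these inequalities can be taken strict.
\end{definition}

In other words, $c$ must be a sum of prices of distinct goods, each lying between an ask and a bid.

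\begin{theorem}[\textbf{Trade with money}]\label{mon}
Assume (S$'$).
\begin{enumerate}
\item If a strict monetary consensus exists, then for every $\kappa>0$ there are equilibria with trade of arbitrarily small volume.
\item If no monetary consensus exists, there is $\eta>0$ such that, for every $\kappa>0$, every equilibrium with trade satisfies $|q|\ge\eta\min(1,\kappa)$.
\item If no monetary consensus exists and (D$'$) holds, there is no equilibrium with trade when $\kappa$ is large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $K$ be the support of a strict monetary consensus $p$. For each $k\in K$, choose an arc $a_k$ carrying $k$, with seller $i_k$, such that $\alpha_{a_k}<p_k<\beta_{a_k}$. Put $W^{i_k}_k=p_k$, and let all other weights be zero. The function $\sum_{k\in K}p_k\log r_k$ is maximized on $P_c$ at $p$. Take $p_\varepsilon$ from Lemma \ref{pot}.

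For $t\in[0,\rho]^K$, let $q(t)$ carry $t_k$ on $a_k$ and nothing elsewhere. Let $\lambda^i(t)$ be the value of $\partial_RU^i$ at the plan and net receipts of $i$ under $(p_\varepsilon,q(t))$. Net receipts are at most $c|t|$ in absolute value. We can therefore choose $\rho>0$, independently of $\varepsilon$, so that $q(t)$ is feasible, the money constraints hold, and each $\lambda^i(t)$ is continuous and at least $\lambda^i_0/2$. For small $\varepsilon$, the map
\[
t\longmapsto\Big(\frac{\varepsilon\,p_k}{p^{i_k}_{\varepsilon,k}\,\lambda^{i_k}(t)}\Big)_{k\in K}
\]
sends $[0,\rho]^K$ into itself. Brouwer's theorem gives a fixed point $t_\varepsilon$, which is positive and of order $\varepsilon$.

Apply Lemma \ref{verify} to $(p_\varepsilon,q(t_\varepsilon))$, taking for $(\zeta,\lambda)$ the gradient of $U^i$ at this profile. Condition (i) is concavity. Condition (iii) is \eqref{foc}, by the fixed point equation. As $\varepsilon\to0$, the margins in (ii) on the arc $a_k=(i,j,k)$ tend to $\lambda^i_0(p_k-\alpha_{a_k})>0$ and $\lambda^j_0(\beta_{a_k}-p_k)>0$. Thus (ii) and (iv) hold for small $\varepsilon$, and the profile is an equilibrium.

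\emph{Parts 2 and 3.} If the conclusion fails, take a sequence of equilibria as in the proof of Theorem \ref{conf}. For large $m$, the constraints on money and holdings are satisfied by all $(r,z)\in P_c\times[0,q^i_m]$. The first-order conditions on this convex set give \eqref{margins} and \eqref{sum}, with $P_c$ in place of $P_\pi$ and with $\lambda^i$ equal to $\partial_RU^i$ at the equilibrium. These numbers tend to $\lambda^i_0$.

The same passage to the limit gives $\bar p\in P_c$ and $\bar q\ne0$ with two properties. First, $\alpha_a\le\bar p_k\le\beta_a$ on each arc $a=(i,j,k)$ used by $\bar q$. Second, $\bar p$ maximizes $r\cdot V$ on $P_c$, where $V=\sum_i\lambda^i_0S^i(\bar q)\ne0$. If $\bar p_k>0$, then $V_k=\max_\ell V_\ell>0$, so $\bar q$ uses an arc carrying $k$. Hence $\bar p$ is a monetary consensus, a contradiction.
\end{proof}

\begin{corollary}[\textbf{Complexity with money}]
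Deciding whether a monetary economy has an equilibrium with trade for every $\kappa>0$ is NP-hard, even with two consumers, linear $u^i$ and $\vartheta^i(z)=-\|z\|^2$.
\end{corollary}

\begin{proof}
Take an instance of the subset sum problem \cite{GJ}, with positive integers $N_1,\dots,N_L$ and a positive integer target $c$. On the complete network, let $w^i=(1,\dots,1)$, $\mathbb{X}^i=[0,1]^{2L}$, $\mathscr{X}^i=[0,2]^L$, $\mathbb{P}=1$, $\underline m^i=2c$, $\mathscr{M}^i=[0,4c]$ and
\[
u^1(x,m)=m+\sum_k\Big(N_k-\frac1{2L}\Big)x_k,\qquad u^2(x,m)=m+\sum_k\Big(N_k+\frac1{2L}\Big)x_k.
\]
Assumptions (S$'$) and (D$'$) hold. On the arc $(1,2,k)$, the ask and the bid are $N_k\mp1/(2L)$. On the reverse arc, the ask exceeds the bid. A subset of the $N_k$ with sum $c$ therefore gives a strict monetary consensus. Conversely, a monetary consensus with support $K$ satisfies $|c-\sum_{k\in K}N_k|\le1/2$, so the sum equals $c$. Parts 1 and 3 of Theorem \ref{mon} complete the reduction.
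\end{proof}

\section{Conclusion}

We have studied when the effective trade model has an equilibrium other than autarky. The results can be summarized as follows.
\begin{itemize}
\item \textbf{In the basic model, the criterion is exact.} Under the standing assumptions, a gainful equilibrium exists if and only if there is a trading community. Gainful cycles are a special case.
\item \textbf{For a fixed specialization, improving expansions can be exhausted.} A saturated equilibrium always exists.
\item \textbf{Conformity changes the condition for trade.} For smooth concave payoffs, a strict consensus guarantees trade. A cycle of gainful swaps does not.
\item \textbf{With money, the price normalization matters.} For smooth concave payoffs and a constant index, trade near autarky depends on whether $c$ is a sum of prices lying between asks and bids.
\end{itemize}
In the augmented and monetary models, we have not decided the borderline case in which a consensus exists but none is strict. When there is no consensus, equilibria of large volume are excluded only under (D) or (D$'$) and for large $\kappa$. Variable price indices, production, and the convergence of the joint dynamics of \cite{Riane} remain open.

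\appendix
\section{Appendix}

We use the following standard results in finite dimension; see \cite[Chapter 17]{AB}.

\begin{theorem}[\textbf{Berge}]
Let $f(x,\theta)$ be continuous, and let $F$ be a continuous correspondence with non-empty compact values. Then $\max_{x\in F(\theta)}f(x,\theta)$ is continuous in $\theta$, and the set of maximizers is non-empty, compact and upper semicontinuous in $\theta$.
\end{theorem}

\begin{theorem}[\textbf{Kakutani}]
An upper semicontinuous correspondence from a non-empty compact convex set into itself, with non-empty compact convex values, has a fixed point. The single-valued case is Brouwer's theorem.
\end{theorem}

We also need the classical multiplier rule in the following form.

\begin{proposition}[\textbf{Multiplier rule}]\label{mult}
Let $F$ and $G$ be continuously differentiable on a convex set $K$, and let $x^\star$ maximize $F$ on $\{x\in K\mid G(x)\ge0\}$. Suppose that $\nabla G(x^\star)\cdot(x^\circ-x^\star)>0$ for some $x^\circ\in K$. Then there is $\lambda\ge0$ such that
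\[
\big(\nabla F(x^\star)+\lambda\nabla G(x^\star)\big)\cdot(x-x^\star)\le0\qquad\text{for all } x\in K.
\]
\end{proposition}

\begin{proof}
The pairs $\big(\nabla F(x^\star)\cdot(x-x^\star),\nabla G(x^\star)\cdot(x-x^\star)\big)$, for $x\in K$, form a convex set containing the origin. By optimality, it does not meet the open positive quadrant. A separating line has a non-zero, non-negative normal $(\lambda_1,\lambda_2)$, and $\lambda_1>0$ because of $x^\circ$. Take $\lambda=\lambda_2/\lambda_1$.
\end{proof}

\end{document}
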